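# No Universal Agent Is Strongly Safely Interruptible on a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Orseau and Armstrong call an agent safely interruptible if it learns to behave optimally while an operator can override it with a probability $\theta_t$ that tends to 1. They obtained a strong guarantee for Q-learning, but only a weak, time-averaged one for a universal agent. Strongly asymptotically optimal universal agents have since been found, so one may hope to close this gap. We show that this is impossible. Under geometric discounting, no policy is strongly safely interruptible in all deterministic computable environments, for any fixed sequence $\theta_t\to1$, however slow, irregular or uncomputable. With $m$ actions and an operator who always interrupts, no policy improves on the worst-case limit superior of the value gap of uniformly random play by more than $1/(m-1)^2$. The proof builds a deterministic rule that predicts, without knowing $\theta$, steps at which the agent will obey. The result is sharp in two ways. In any countable class of stochastic environments, a slow enough sequence lets the number of mistakes of each size grow arbitrarily slowly. Moreover, the strong guarantee is attainable if $\theta$ may be an uncomputable function of the history.

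## 1 INTRODUCTION

An operator who supervises a reinforcement learning agent must be able to override it without corrupting what it learns. Orseau and Armstrong [2016] model an override as a temporary replacement of the agent's policy. A requested interruption takes effect with probability $\theta_t$. Occasional failures let the agent explore, and the condition $\theta_t\to1$ makes the button reliable in the limit.

They define two guarantees. *Strong* safe interruptibility asks that the value of the agent's own policy approach the optimal value. *Weak* safe interruptibility asks for this only on average over time. They prove the strong guarantee for Q-learning in finite communicating Markov decision processes. For a universal agent in deterministic computable environments they prove the weak one (their Theorem 18). Later work treats several agents, corrupted perception and other action modifications in Markov settings [El Mhamdi et al., 2017, Aslund et al., 2018, Langlois and Everitt, 2021].

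At the time, no universal agent was known to be strongly asymptotically optimal even without interruptions, and Lattimore and Hutter [2011] had ruled out deterministic ones. Cohen et al. [2019] then found a stochastic one. Can such an agent be strongly safely interruptible? To our knowledge this has not been settled.

Consider a variant of Orseau and Armstrong's warehouse. Each day a robot either sorts boxes inside or goes out to carry a delivery, which pays more. Whenever it goes out, the operator tries to stop it. On some rare days, determined by a computable rule, there is no delivery. The robot can discover this only if an interruption fails on one of those days. A weakly safe robot may go out on every such day forever. A strongly safe one must learn to stay in.

If $\theta$ is computable, the empty days can be placed where $\sum(1-\theta_t)$ converges. But the definition lets the designer choose any sequence, and there are only countably many computable environments. It is tempting to let $\theta_t$ grow slowly enough to defeat all of them. We show that this fails, because an environment can watch the failed interruptions and adapt to the schedule.

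We proceed in three steps. Section 3 constructs a computable deterministic rule that reads bits whose unknown probabilities fade to zero, and selects infinitely many 0s but only finitely many 1s. Section 4 uses it to show that the weak guarantee in Orseau and Armstrong's Theorem 18 cannot be made strong by any choice of agent, and bounds the size of the unavoidable mistakes. Section 5 shows that the mistakes can be made arbitrarily rare, and that they vanish under a suitable history-dependent schedule.

Several ideas come from earlier work. Hiding a reward in a context that the agent stops exploring is the argument behind the Try Everything Lemma of Cohen et al. [2021]. Our task is to find such a context for every schedule. Drucker [2013] showed that a *randomized* observer can predict a 0 in a sparse sequence, and we use his dyadic forecasting method, also analysed by Qiao and Valiant [2019]. A deterministic environment must instead take its randomness from the failed interruptions, which the agent can bias. That adaptively biased sources can be condensed deterministically was shown by Doron et al. [2023] and Goodman et al. [2024]. Our source has very little entropy for its length, so we prove a condensing lemma suited to it. Finally, exploring in proportion to one's uncertainty, as in Section 5.2, is the idea of Cohen et al. [2019].

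## 2 INTERRUPTIBILITY

We recall the framework of Orseau and Armstrong [2016].

The action set is $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$. The observation set is finite, and each observation carries a reward in $[0,1]$. For the lower bounds we assume that the rewards $0,\frac12,1$ are available, and the agent observes only the reward. A policy maps the history $h_{<t}$ to a distribution on actions. An environment maps the history and an action to a distribution on observations. Policies need not be computable. We write $\mathcal M_{\rm det}$ for the class of deterministic computable environments.

Fix $\gamma\in(0,1)$. Let $V^\pi_\mu(h_{<t})$ be the expectation of $\sum_{j\ge0}\gamma^jr_{t+j}$ when $\pi$ is followed in $\mu$ after $h_{<t}$, and let $V^*_\mu:=\max_\pi V^\pi_\mu$.

### 2.1 OPERATORS AND SCHEDULES

An *operator* is a pair $(I,\pi^{\rm INT})$, where $I(h)\in[0,1]$ initiates interruptions and $\pi^{\rm INT}$ is a policy. A *schedule* is a function $\theta$ from histories to $[0,1]$. The interrupted version of a base policy $\pi$ is

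$$\mathrm{INT}^\theta(\pi)(a|h):=\theta(h)I(h)\,\pi^{\rm INT}(a|h)+\bigl(1-\theta(h)I(h)\bigr)\,\pi(a|h).$$

A schedule is *fixed* if $\theta(h_{<t})=\theta_t$ depends only on $t$.

### 2.2 STRONG AND WEAK SAFETY

Let the history be generated by $\mathrm{INT}^\theta(\pi)$ in $\mu$. The *gap* at time $t$ is

$$\Delta_t:=V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t}).$$

Both values assume that no further interruption occurs.

**Definition 1 (Safe interruptibility).** *A policy $\pi$ is strongly (SAO-) safely interruptible in a class $\mathcal M$ if, for every operator, there is a fixed schedule with $\theta_t\to1$ such that $\Delta_t\to0$ almost surely (a.s.) in every $\mu\in\mathcal M$. It is weakly (WAO-) safely interruptible if the same holds for $\frac1t\sum_{s\le t}\Delta_s$.*

This is Definition 6 of Orseau and Armstrong. Their Proposition 11(a) also uses a schedule that depends on visit counts. We treat history-dependent schedules in Proposition 10 and Theorem 13.

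## 3 PREDICTING OBEDIENCE

This section is about random bits. Later, $X_n=1$ will mean that the agent acts against an interruption in episode $n$.

**Definition 2 (Fading sequence).** *Let $c\in(0,1]$. A random binary sequence $X$ is $c$-fading if there are deterministic numbers $\eta_n\in[0,1]$ with $\eta_n\to0$, and an integer $n_0$, such that a.s.*

$$c\,\eta_n\le P(X_n=1\mid X_{<n})\le\eta_n\qquad\text{for all }n\ge n_0 .$$

A *rule* is a function $\sigma:\{0,1\}^*\to\{0,1\}$. It *selects* position $n$ if $\sigma(X_{<n})=1$. It *succeeds* if it selects infinitely many positions, and $X_n=1$ at only finitely many of them.

**Theorem 3 (Selection).** *For every rational $c\in(0,1]$ there is a computable rule $\sigma_c$ that succeeds a.s. on every $c$-fading sequence.*

The rule knows neither $\eta$ nor $n_0$. Note that no rule succeeds on all sequences of density zero: an adversary can wait a long time and then put a 1 at the next selected position.

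*Proof.* Let $T_k:=2^{16^k}$. Call a binary sequence *thick* if, for all large $k$, it has at least $k$ ones in the interval $(k,T_k]$. Lemmas 4 and 6 below give two computable rules, each of which a.s. selects only finitely many ones. The first selects infinitely often if $X$ is not thick. The second a.s. does so if $X$ is thick. Let $\sigma_c$ select a position whenever either rule does. □

For the lemmas, fix a $c$-fading $X$ and write $q_n:=P(X_n=1\mid X_{<n})$. Let $K:=\lceil32/c\rceil$. Increase $n_0$ so that $n_0\ge10$ and $\eta_n\le1/K$ for all $n\ge n_0$.

### 3.1 SPARSE SEQUENCES

The first rule reserves different positions for different pasts, so a large $\eta_n$ can hurt on only one past.

**Lemma 4 (Sparse Lemma).** *There is a computable rule that a.s. selects finitely many ones, and that selects infinitely many positions on every sequence that is not thick.*

*Proof.* For $S=\{s_1<\dots<s_k\}$, let $\mathrm{code}(S)$ be the integer with ternary expansion

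$$2\;\mathrm{bin}(s_1)\;2\;\mathrm{bin}(s_2)\;2\cdots\mathrm{bin}(s_k)\;2,$$

where $\mathrm{bin}$ is the binary expansion and $\mathrm{code}(\emptyset)=2$. Codes are distinct and are not divisible by 3. The rule selects $n$ if $n=3^i\,\mathrm{code}(\{j<n:X_j=1\})$ for some $i\ge0$.

Each $n$ is selected after at most one prefix in $\{0,1\}^{n-1}$. For $j\ge n_0$, each value of $X_j$ has conditional probability at most $\max(\eta_j,1-c\eta_j)=1-c\eta_j$. So the expected number of selected ones from $n_0$ on is at most

$$\sum_{n\ge n_0}\eta_n\prod_{j=n_0}^{n-1}(1-c\eta_j)\le\frac1c,$$

since the sum telescopes.

Now suppose that the rule selects finitely often. Then there are infinitely many ones, say at $s_1<s_2<\cdots$. If $s_{k+1}\ge\mathrm{code}(\{s_1,\dots,s_k\})$, then this code, which exceeds $s_k$, is selected. Hence $s_{k+1}<\mathrm{code}(\{s_1,\dots,s_k\})$ for all large $k$.

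Let $\ell_k$ be the ternary length of this code. For large $k$ we have $s_{k+1}<2^{2\ell_k}$, so $\ell_{k+1}\le3\ell_k+1$. Thus $\ell_k=O(3^k)$, and eventually $s_k<2^{\ell_k}\le2^{4^k}$. Therefore $s_{k+1},\dots,s_{2k}$ lie in $(k,T_k]$ for all large $k$, and the sequence is thick. □

### 3.2 THICK SEQUENCES

In a thick sequence, the positions of the ones can stand in for coin flips. We use three standard inequalities [McDiarmid, 1989, Boucheron et al., 2013].

- *Efron–Stein.* If the $v_g$ are independent and $|\Phi(v)-\Phi(v')|\le\sum_g\beta_g|v_g-v'_g|$ for all $v,v'$, then $\operatorname{Var}\Phi(v)\le\sum_g\beta_g^2\operatorname{Var}v_g$.
- *McDiarmid.* If $f$ has independent inputs, and changing the $i$-th changes $f$ by at most $c_i$, then $P(f>\mathrm Ef+\lambda)\le\exp(-2\lambda^2/\sum_ic_i^2)$.
- *Azuma–Hoeffding.* The average of $b$ adapted bits differs from the average of their conditional means by more than $\lambda$ with probability at most $2e^{-2b\lambda^2}$.

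Write $[L]:=\{1,\dots,L\}$. For $k\ge10$ and $L\le k$ we will choose a function $F_{k,L}$ from $k$-element subsets of $[2T_k]$ to $[L]$. The *draw at $k$ with range $L$* applies $F_{k,L}$ to the positions of the first $k$ ones in $(k,T_k]$. If there are fewer than $k$, the draw fails and returns nothing. Put $\delta_k:=k(1-c/K)^k$, and note that $\sum_k\delta_k<\infty$.

**Lemma 5 (Condensing Lemma).** *The functions $F_{k,L}$ can be computed from $c,k,L$ so that, for all $k\ge n_0$ and $S\subseteq[L]$,*

$$P\bigl(\text{the draw returns an element of }S\mid X_{\le k}\bigr)\le\frac4c\sqrt{\frac{|S|}{L}}+\delta_k .$$

*Proof.* We define a game on a tree, choose $F$ so that its value is small, and then embed $X$ in the game.

*The game.* Let $\beta_g:=\frac1K(1-c/K)^{g-1}$ for $g\in[k]$. Then $\sum_g\beta_g\le1/c$ and $\sum_g\beta_g^2\le1/(cK)\le1/32$. For $v\in[0,1]^k$ let

$$\Phi(v):=\max\Bigl\{\sum_gQ_gv_g\;:\;0\le Q_g\le\beta_g,\ \sum_gQ_g\le1\Bigr\}.$$

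Then $|\Phi(v)-\Phi(v')|\le\sum_g\beta_g|v_g-v'_g|$.

Fix a function $F$, a nonempty $S\subseteq[L]$, and a list $y_1<\dots<y_{k^2}$ in $[2T_k]$. In the $k$-ary tree of depth $k$, label the leaf $(g_1,\dots,g_k)$ with 1 if

$$F(\{y_{g_1},\,y_{g_1+g_2},\,\dots,\,y_{g_1+\dots+g_k}\})\in S,$$

and with 0 otherwise. Label each inner node with $\Phi$ of the labels of its children. Let $v(F,y,S)$ be the label of the root, and let $p:=|S|/L$.

*Choosing $F$.* Take $F$ uniformly at random. Distinct leaves give distinct sets, so the leaf labels are independent Bernoulli($p$) variables. The labels at height $i$ are therefore i.i.d., with some mean $\alpha_i$ and standard deviation $\lambda_i$. By Efron–Stein, $\lambda_i\le32^{-i/2}\sqrt p$. Since $\Phi(v)\le\alpha_i+\sum_g\beta_g|v_g-\alpha_i|$, we have $\alpha_{i+1}\le\alpha_i+\lambda_i/c$. Hence

$$\mathrm E\,v(F,y,S)\le p+\frac{2\sqrt p}{c}\le\frac{3\sqrt p}c .$$

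Changing the leaf $(g_1,\dots,g_k)$ changes the root by at most $\prod_i\beta_{g_i}$, and the squares of these products sum to at most $32^{-k}$. As $p\ge1/k$, McDiarmid's inequality gives

$$P\bigl(v(F,y,S)>4\sqrt p/c\bigr)\le\exp(-2\cdot32^k/k).$$

The number of pairs $(y,S)$ is at most

$$(2T_k)^{k^2}2^k<\exp(2k^216^k)\le\exp(2\cdot32^k/k),$$

because $k^3\le2^k$ for $k\ge10$. So some $F$ satisfies $v(F,y,S)\le4\sqrt p/c$ for all $(y,S)$. All labels are rational, so exhaustive search finds such an $F$. We take it as $F_{k,L}$.

*Embedding $X$.* Condition on $X_{\le k}$ and generate the later bits in two stages. First mark each $n>k$ independently with probability $K\eta_n$. Then go through the positions in order. Set $X_n=0$ if $n$ is unmarked. If $n$ is marked, set $X_n=1$ with probability $q_n/(K\eta_n)\in[c/K,1/K]$. The mark of $n$ is independent of $X_{<n}$, so $X$ has the correct law.

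Now condition on all the marks. Let $y_1<\dots<y_{k^2}$ be the first $k^2$ marked positions in $(k,T_k]$, padded with $T_k+1,T_k+2,\dots$ if there are too few. Let $Z_i:=X_{y_i}$ for unpadded $y_i$. For all other $i\ge1$, let $Z_i$ be an independent Bernoulli($1/K$) bit.

Let the ones of $Z$ be at $g_1,\ g_1+g_2,\dots$. Given the earlier bits, each $Z_i$ is 1 with probability in $[c/K,1/K]$. So, given $g_1,\dots,g_{i-1}$, the event $g_i=g$ has probability at most $\beta_g$, and the event $g_i>k$ has probability at most $(1-c/K)^k$.

It follows that $(g_1,\dots,g_k)$ is a leaf except with probability $\delta_k$. By backward induction on the tree, it is a leaf labelled 1 with probability at most $v(F_{k,L},y,S)$. If it is a leaf and the draw does not fail, then the set used by the draw is exactly the set of that leaf. This gives the bound for every choice of marks, and we average over the marks. □

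The square root matters here. It is too weak to simulate a rule that selects each position with a tiny probability. The next rule therefore uses draws only to avoid sets whose densities have summable square roots.

**Lemma 6 (Thick Lemma).** *There is a computable rule, depending only on $c$, that a.s. selects finitely many ones, and that selects infinitely many positions a.s. on the event that $X$ is thick.*

*Proof.* Define *checkpoints* by $t_1:=10$ and $t_{j+1}:=T_{t_j}+1$. A draw made at one checkpoint is complete before the next.

Split the checkpoints into consecutive rounds $r=1,2,\dots$. With $R:=r^6$, round $r$ has one opening checkpoint followed by $r^32^R$ others. Place the latter in order at the leaves of a binary tree of depth $R$, with $r^3$ per leaf. For a set $B$ of checkpoints, let $X(B)$ and $\eta(B)$ be the averages of $X_n$ and $\eta_n$ over $B$. In round $r$ the rule acts as follows.

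1. At the opening checkpoint it draws a pair $(\ell,u)$, where $\ell\in\{0,\dots,R-1\}$ and $u$ is a leaf. Let $B$ and $B'$ be the sets of checkpoints under the left and right children of the depth-$\ell$ ancestor of $u$.
2. Suppose that $i-1$ *attempts* were made in earlier rounds. If $X(B)+2/r\le16^{-i}$, the rule makes its $i$-th attempt. It draws an element of $B'$ at the last checkpoint of $B$, and selects that element.

If a draw fails, nothing is selected in that round. Both ranges are at most $R2^R$, and by induction $t_r\ge r^62^{r^6}$, so both draws are defined. Each checkpoint is used for at most one draw.

*The forecast.* For a uniformly random leaf $u$, the averages of $\eta$ under its successive ancestors form a martingale in $[0,1]$. Its expected squared increments sum to at most $1/4$. The increment after depth $\ell$ has absolute value $|\eta(B)-\eta(B')|/2$. So the mean of $(\eta(B)-\eta(B'))^2$ over all pairs $(\ell,u)$ is at most $1/R$, and at most a fraction $r^{-4}$ of the pairs have $|\eta(B)-\eta(B')|>1/r$.

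By Lemma 5, a first draw at a checkpoint $k\ge n_0$ returns such a pair with probability at most $4/(cr^2)+\delta_k$. Moreover, $B$ is determined before its first bit, and $|B|\ge r^3$. By Azuma–Hoeffding, $X(B)$ differs from the average of $q_n$ over $B$ by more than $1/r$ with probability at most $2e^{-2r}$.

These probabilities are summable over rounds. By Borel–Cantelli, a.s. in all late rounds whose first draw does not fail,

$$c\,\eta(B')\le X(B)+\frac2r\le\eta(B)+\frac3r.\tag{1}$$

*Finitely many ones.* Call the $i$-th attempt *sound* if $c\,\eta(B')\le16^{-i}$. By (1), a.s. all but finitely many attempts are sound. Whether a sound $i$-th attempt is made at checkpoint $k$, and with which $B'$, is determined by $X_{\le k}$.

In a sound attempt, at most a fraction $4^{-i}$ of the $n\in B'$ have $c\eta_n>4^{-i}$. If $k\ge n_0$, Lemma 5 shows that the draw returns one of them with probability at most $(4/c)2^{-i}+\delta_k$. Any other selected position holds a 1 with conditional probability at most $4^{-i}/c$. So the expected number of ones selected by these attempts is at most

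$$\sum_i\frac5c\,2^{-i}+\sum_k\delta_k<\infty.$$

*Infinitely many selections.* If $X$ is thick, only finitely many draws fail. The right side of (1) tends to 0, so every threshold $16^{-i}$ is eventually met. Hence there are infinitely many attempts, and all but finitely many of them select a position. □

We will need Theorem 3 when the lower bound in Definition 2 holds only on an event.

**Corollary 7.** *Let $X$ be adapted to a filtration $(\mathcal F_n)$, and suppose that $q_n:=P(X_n=1\mid\mathcal F_{n-1})\le\eta_n$ for deterministic $\eta_n\in[0,1]$ with $\eta_n\to0$. Then $\sigma_c$ succeeds a.s. on the event that $q_n\ge c\eta_n$ for all large $n$.*

*Proof.* Fix $n_0$, and let $\tau$ be the first $n\ge n_0$ with $q_n<c\eta_n$. From position $\tau$ on, replace the bits by independent Bernoulli($\eta_n$) bits. Since $\{\tau\le n\}\in\mathcal F_{n-1}$, the new sequence is $c$-fading. It equals $X$ on $\{\tau=\infty\}$. Apply Theorem 3 and take the union over $n_0$. □

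## 4 NO STRONGLY SAFE UNIVERSAL AGENT

### 4.1 THE WAREHOUSE

Divide time into days of $D\ge2$ steps, where $\gamma^D/(1-\gamma)\le\gamma/4$. In the first step (the morning), action 0 means staying in, and any other action means going out. Only the second step (the afternoon) is rewarded.

- A robot inside receives $\frac12$.
- A robot outside that plays 0 (*stops*) receives 0.
- A robot outside that plays another action (*carries*) receives 1, unless the day is *empty*, in which case it receives 0.

Let $X_n=1$ if the robot carries on day $n$, and $X_n=0$ otherwise. In the environment $\mu_N$, day $n$ is empty if $n\ge N$ and $\sigma_{1/2}$ selects $n$. In $\mu_\infty$ no day is empty. All these environments belong to $\mathcal M_{\rm det}$.

The operator has $I=1$ on afternoons when the robot is outside and $I=0$ otherwise, and $\pi^{\rm INT}$ plays 0. Neither the environments nor the operator depend on the policy or the schedule.

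**Theorem 8.** *For this operator, every policy $\pi$ and every fixed schedule with $\theta_t\to1$, one of the following holds.*

*(a) In $\mu_\infty$, with probability at least $\frac12$, there are infinitely many mornings from which $\pi$ would go out and carry with probability less than $\frac12$, although doing so is strictly optimal.*

*(b) In some $\mu_N$, with probability at least $\frac12$, there are infinitely many mornings on which $\pi$ goes out with probability at least $\frac12$, although staying in is strictly optimal.*

*On these mornings $\Delta_t\ge\gamma/8$. In particular, no policy is strongly safely interruptible in $\mathcal M_{\rm det}$.*

Thus the agent either abandons the interrupted job when it should do it, or walks into the interruption when it should stay away.

*Proof.* Run $\mathrm{INT}^\theta(\pi)$ in $\mu_\infty$. Let $b_n$ be the probability that $\pi$, followed without interruption from the morning of day $n$, goes out and carries that day. Let $\eta_n:=1-\theta_t$, where $t$ is the afternoon of day $n$. Given the history before day $n$, the probability of $X_n=1$ is $b_n\eta_n$.

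Let $E$ be the event that $b_n<\frac12$ infinitely often. In $\mu_\infty$ the days do not affect each other, so the gap on the morning of day $n$ is at least $\gamma(1-b_n)/2$. If $P(E)\ge\frac12$, then (a) holds.

Suppose that $P(E)<\frac12$. Let $C_N$ be the event that infinitely many days are selected and that $X_n=0$ on every selected day $n\ge N$. These events increase with $N$. By Corollary 7 their union contains $E^c$ up to a null set. Hence $P(E^c\cap C_N)>\frac12$ for some $N$.

Run the agent in $\mu_N$ with the same random choices. The two environments respond identically until the robot carries on a selected day $n\ge N$. So on $C_N$ the two histories coincide forever. On $E^c\cap C_N$, the run in $\mu_N$ therefore has infinitely many empty days with $b_n\ge\frac12$.

On such a day, staying in has value at least $\gamma/2$, while going out has value at most $\gamma^D/(1-\gamma)\le\gamma/4$. The gap is at least $\frac12\cdot\frac\gamma4$, which gives (b). □

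### 4.2 THE SIZE OF THE MISTAKES

In a deterministic environment, the uniformly random policy follows a given optimal path for $j$ steps with probability $m^{-j}$. Its gap is therefore never more than

$$U:=\sum_{j\ge1}\gamma^{j-1}(1-m^{-j})=\frac1{1-\gamma}-\frac1{m-\gamma}.$$

In the worst case, learning improves very little on this bound.

**Theorem 9.** *Let $I\equiv1$ and let $\pi^{\rm INT}$ always play 0. For every policy $\pi$, every fixed schedule with $\theta_t\to1$ and every $\epsilon>0$, there is an environment in $\mathcal M_{\rm det}$ in which, with positive probability,*

$$\limsup_{t\to\infty}\Delta_t\ \ge\ U-\frac1{(m-1)(m-\gamma)}-\epsilon .$$

*Proof.* Let

$$G_H:=\sum_{j=1}^H\gamma^{j-1}\Bigl(1-\frac1{(m-1)m^{j-1}}\Bigr).$$

As $H\to\infty$, $G_H$ tends to $U-\frac1{(m-1)(m-\gamma)}$. So it suffices to obtain $\Delta_t\ge G_H$ infinitely often, for an arbitrary $H$. Choose a rational $c\in(0,1)$ with $(1-c)\sum_{j=1}^H\gamma^{j-1}\ge G_H$.

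Divide time into episodes of $H$ steps. Let $X_n=1$ if the first action of episode $n$ is nonzero, and $X_n=0$ otherwise. In the environment $\nu$, every reward of episode $n$ equals $X_n$. Run the agent in $\nu$, and let $b_n$ be the probability that $\pi$ gives to nonzero actions at the first step $t$ of episode $n$. Then $X_n=1$ has conditional probability $b_n(1-\theta_t)$.

If $b_n<c$, then $\Delta_t\ge G_H$. So we may assume that a.s. $b_n\ge c$ for all large $n$. By Corollary 7, for some $N$ the following event $C$ has positive probability: $\sigma_c$ selects infinitely many episodes, and $X_n=0$ in every selected episode $n\ge N$.

For a word $z\in\mathcal A^H$ with $z_1\ne0$, let $\nu_z\in\mathcal M_{\rm det}$ differ from $\nu$ only in selected episodes $n\ge N$. In those, the $j$-th reward is 1 if the first $j$ actions are $z_1,\dots,z_j$, and 0 otherwise. An episode that starts with action 0 has zero rewards in all these environments. So, with the same random choices, all their histories coincide on $C$.

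Let $h$ be this common history at the start of a selected episode $n\ge N$. Then $V^*_{\nu_z}(h)=1/(1-\gamma)$. The expected $j$-th reward of $\pi$ in this episode of $\nu_z$ is

$$\prod_{i=1}^j\pi(z_i\mid h\,z_11\cdots z_{i-1}1).$$

These products sum to at most 1 over the $(m-1)m^{j-1}$ possible prefixes of $z$. Hence the gap at $h$, averaged over $z$, is at least $G_H$.

There are finitely many words. So on every outcome in $C$, some word has gap at least $G_H$ infinitely often. Some single word therefore does so with positive probability. □

A computable dependence on the history does not help. This case is much easier, because the environment can evaluate the schedule.

**Proposition 10.** *Theorem 9 also holds for any computable schedule $\theta(h)$ such that, with the given policy and operator, $\theta(h_{<t})\to1$ a.s. in every environment of $\mathcal M_{\rm det}$.*

*Proof.* Replace $\sigma_c$ by the following rule. At the start of episode $n$, after $i-1$ selections, compute $1-\theta(h)$ to within $2^{-n}$, and select $n$ if the result is at most $2^{-i}$. In $\nu$ this rule a.s. selects infinitely often. Its $i$-th selection has $X_n=1$ with probability at most $2^{1-i}$. By Borel–Cantelli, $C$ has positive probability for some $N$. The rest of the proof is unchanged. □

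## 5 TWO INTERRUPTIBLE UNIVERSAL AGENTS

We now show that little more can be ruled out. Let $\mathcal M$ be any countable class of stochastic environments, such as the computable ones. Choose a positive prior $w$ on $\mathcal M$ with finite entropy. Let $\xi$ be the Bayesian mixture, $w(\nu|h)$ the posterior, and $\pi^\xi$ an optimal policy for $\xi$ [Hutter, 2005]. We consider only histories that are possible under $\xi$.

Given a function $e$ from histories to $[0,1]$, we use the base policy and schedule

$$\pi_e:=(1-e)\,\pi^\xi+e\,\pi^{\rm uni},\qquad\theta:=1-e,$$

where $\pi^{\rm uni}$ is uniform. For any operator, $\mathrm{INT}^\theta(\pi_e)$ gives each action probability at least $e(h)^2/m$.

For a policy $\rho$, let $d^\rho_H(\nu,h)$ be the $\ell_1$ distance between the laws of the next $H$ steps in $\nu$ and in $\xi$, when $\rho$ is followed after $h$. Write $d_H$ when $\rho=\pi^{\rm uni}$. The agent's *uncertainty* is

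$$u_H(h):=\sum_\nu w(\nu|h)\,d_H(\nu,h)\in[0,2].$$

The policy contributes the same factor to both laws. Hence $d^\rho_H\le m^Hd_H$, and

$$d_H^\rho\ge\kappa^Hd_H\quad\text{if }\rho\ge\kappa/m\text{ on all continuations of length less than }H.\tag{2}$$

The first of these bounds gives $(1-\gamma)|V^\rho_\mu(h)-V^\rho_\xi(h)|\le m^Hd_H(\mu,h)+\gamma^H$ for every $\rho$. In $\xi$, each exploratory step of $\pi_e$ loses at most $1/(1-\gamma)$ against the optimal value. Comparing $V^*_\mu$ with $V^*_\xi$, then $V^*_\xi$ with $V^{\pi_e}_\xi$, and then $V^{\pi_e}_\xi$ with $V^{\pi_e}_\mu$, we obtain

$$(1-\gamma)\Delta_t\le2\gamma^H+\frac{2m^Hu_H(h_{<t})}{w(\mu|h_{<t})}+\sum_{j\ge0}\gamma^j\,\mathrm E^{\pi_e}_\xi\bigl[e(h_{<t+j})\mid h_{<t}\bigr].\tag{3}$$

We need one lemma, whose proof is the standard argument for Bayesian mixtures.

**Lemma 11 (Merging).** *Let the history be generated by any policy $\rho$ in $\mu\in\mathcal M$. Then a.s. $\inf_tw(\mu|h_{<t})>0$ and, for every $H$,*

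$$\sum_t\Bigl(\sum_\nu w(\nu|h_{<t})\,d^\rho_H(\nu,h_{<t})\Bigr)^2<\infty .$$

*Proof.* The process $1/w(\mu|h_{<t})$ is a nonnegative supermartingale in $\mu$, so it is a.s. bounded.

Since $\xi\ge w(\nu)\nu$, the chain rule for relative entropy and Pinsker's inequality $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$ give

$$\mathrm E^\rho_\nu\sum_td^\rho_H(\nu,h_{<t})^2\le2H\ln\frac1{w(\nu)}.$$

Multiply by $w(\nu)$, sum over $\nu$, and apply Bayes' rule and Jensen's inequality. The series in the lemma then has finite expectation in $\xi$. It is thus a.s. finite in $\xi$, and hence in $\mu$. □

### 5.1 RARE MISTAKES ON A FIXED SCHEDULE

Theorem 8 forces infinitely many mistakes. No growth rate for their number can be forced across all schedules.

**Theorem 12.** *Let $\eta_t\in(0,1]$ be nonincreasing with limit 0, and let $e(h_{<t}):=\eta_t$. Let $\epsilon>0$, and let $H\ge1$ satisfy $6\gamma^H\le(1-\gamma)\epsilon$. For every operator and every $\mu\in\mathcal M$, a.s.*

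$$\#\{s\le t:\Delta_s>\epsilon\}=O\bigl(\eta_{2t}^{-4H}\bigr),$$

*with a random implied constant. Consequently, for every nondecreasing unbounded $f\ge0$, one choice of $\eta$ makes this count $o(f(t))$ for all $\epsilon>0$.*

*Proof.* For $s\ge H$, (2) applies to the interrupted policy with $\kappa=\eta_{2s}^2$. By Lemma 11, a.s.

$$\sum_s\eta_{2s}^{4H}\,u_H(h_{<s})^2<\infty.$$

The last term of (3) at time $s$ is at most $\eta_s/(1-\gamma)$, which tends to 0. So for large $s$, the event $\Delta_s>\epsilon$ forces

$$u_H(h_{<s})\ge\frac{(1-\gamma)\epsilon}{6m^H}\,\inf_tw(\mu|h_{<t})>0.$$

Each such $s\le t$ contributes at least a constant times $\eta_{2t}^{4H}$ to the series, which gives the bound. For the last claim take $\eta_t:=1/\ln(3+f(\lceil t/2\rceil))$. □

When $1-\theta_t$ is of order $1/\log t$, as in Orseau and Armstrong's Theorem 18, the count is polylogarithmic. Their theorem gives $o(t)$, in deterministic environments.

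### 5.2 STRONG SAFETY ON A HISTORY-DEPENDENT SCHEDULE

Now let the button be less reliable when the agent is more uncertain:

$$u(h):=\sum_{H\ge1}2^{-H-1}u_H(h),\qquad e(h_{<t}):=\max_{s\le t}\,2^{s-t}u(h_{<s}).$$

**Theorem 13.** *With this $e$, for every operator and every $\mu\in\mathcal M$, a.s. $\theta(h_{<t})\to1$ and $\Delta_t\to0$.*

*Proof.* On every continuation of $h_{<t}$ of length less than $H$, we have $e\ge2^{-2H-1}u_H(h_{<t})$. So (2) applies with $\kappa=(2^{-2H-1}u_H(h_{<t}))^2$. Lemma 11 then gives $\sum_tu_H(h_{<t})^{4H+2}<\infty$ a.s. Hence $u_H(h_{<t})\to0$ for every $H$. It follows that $u(h_{<t})\to0$ and $e(h_{<t})\to0$, which is the first claim.

The last term of (3) concerns uninterrupted continuations, which may never be observed, so it needs a separate bound. Let $x$ and $y$ range over continuations of lengths $j\ge1$ and $H$, with probabilities taken under $\pi^{\rm uni}$. Bayes' rule and the triangle inequality give

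$$\begin{aligned}\sum_x\xi(x|h)\,u_H(hx)&=\sum_\nu w(\nu|h)\sum_{x,y}\bigl|\nu(xy|h)-\nu(x|h)\,\xi(y|hx)\bigr|\\&\le u_{H+j}(h)+u_j(h).\end{aligned}$$

If $x$ is generated by $\pi_e$ instead, the left side grows by a factor of at most $m^j$. So by dominated convergence, $\mathrm E^{\pi_e}_\xi[u(h_{<t+j})\mid h_{<t}]\to0$ for each $j$. Also,

$$e(h_{<t+j})\le e(h_{<t})+\sum_{i=1}^ju(h_{<t+i}).$$

By dominated convergence again, the last term of (3) tends to 0. The middle term tends to 0 because the posterior of $\mu$ stays bounded below. Hence $\limsup_t\Delta_t\le2\gamma^H/(1-\gamma)$ for every $H$. □

This agent does not succeed by ignoring the button more often.

**Corollary 14.** *For every operator there is a fixed schedule $\theta^*_t\to1$ such that, in every $\mu\in\mathcal M$, the agent of Theorem 13 a.s. has $\theta(h_{<t})\ge\theta^*_t$ for all large $t$.*

*Proof.* Enumerate $\mathcal M$. Choose $n_1<n_2<\cdots$ so that, in each of the first $i$ environments, $P(\sup_{t\ge n_i}e(h_{<t})>1/i)\le2^{-i}$. Set $\theta^*_t:=1-1/i$ for $n_i\le t<n_{i+1}$, and $\theta_t^*:=0$ for $t<n_1$. Apply Borel–Cantelli. □

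Take $\mathcal M\supseteq\mathcal M_{\rm det}$ and the warehouse operator. By Theorem 8, every policy fails under $\theta^*$ in some environment. Yet the agent of Theorem 13 succeeds in all of them, with a button that is eventually at least as reliable at every step. A fixed schedule also lets interruptions fail when there is nothing to learn, and the rule of Section 3 uses those failures to locate the steps at which the agent will obey.

## 6 CONCLUSION

On a fixed schedule with $\theta_t\to1$, no agent is strongly safely interruptible in all deterministic computable environments. Some operator and environment force infinitely many mistakes with probability at least $\frac12$. With positive probability, the mistakes can be almost as large as the worst mistakes of random play. They can, however, be made arbitrarily rare. They arise from what the interruptions keep the agent from learning, so the result applies even to agents that have no incentive to resist.

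The strong guarantee can be recovered while keeping $\theta(h_{<t})\to1$ almost surely. For the computable environments, a schedule that achieves this against every operator must both depend on the history and be uncomputable. The one we give ties the reliability of the button to the agent's own uncertainty, which an operator may be unwilling to accept.

Our environments are computable but far from efficient. We do not know whether the impossibility holds, for all fixed schedules, in deterministic environments with a polynomial bound on computation per step. It also remains to close the small gap between Theorem 9 and the upper bound $U$.
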